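# Time-parametric control: The sharp Hölder exponent of the optimal value function of trigonometric moment problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimal energy of a control that satisfies a countable system of sine and cosine moment equations, as a function of the controlling time. Assume that the data are smooth and that the sines and cosines satisfy a Riesz inequality with constants $1/M$ and $P$ for all times in a given interval. We prove that the optimal value function is Hölder continuous with exponent $\alpha=\frac4\pi\arctan\frac1{MP}$, and that the values of the problems with $N$ equations converge uniformly with order $N^{-\alpha}$.

Examples whose data involve a single frequency show that neither exponent can be increased for any value of $MP$. If the objective function contains a Volterra convolution operator, both estimates hold with every exponent below $\alpha$. For radial vibrations of a circular membrane, the optimal value function can fail to be Lipschitz continuous even if the initial state has finitely many modes.

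**Keywords:** Moment problems, optimal value function, Hölder condition, rate of convergence, Riesz sequence, Gram matrix, lower bounds

## 1. Introduction

The method of moments turns the task of bringing a vibrating medium to rest into a sequence of linear equations for the control (see Krabs, 1992). Under an energy bound, the shortest controlling time is determined by an optimal value function whose argument is the time. In computations, only $N$ of the equations are kept.

Gugat (1999) studied this procedure under a Riesz inequality, called (A1) below, with constants $1/M$ and $P$. He proved that the optimal value function is continuous and that the discretized values converge uniformly, without a rate. For the minimum norm problem he also obtained a Hölder condition with exponent $1/2$ and a one-sided Lipschitz condition. These two results assume that the coefficients of the *optimal control* decay fast. It is natural to ask what remains true if regularity is assumed only for the *data*.

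We answer this question for trigonometric moment problems. For smooth data, both the best Hölder exponent and the best order of uniform convergence that (A1) guarantees are equal to

$$\frac4\pi\arctan\frac1{MP}.$$

In particular, the exponent $1/2$ is guaranteed if $MP\le1+\sqrt2$, and by no larger bound on $MP$. No bound on $MP$ guarantees a Lipschitz condition, and no positive exponent is valid for all systems that satisfy (A1). The counterexamples have only two nonzero moments, and their singularity lies in the interior of a short time interval.

For Gugat's objective function with a Volterra operator, which his Hölder estimate does not cover, we obtain every exponent below the critical one. We also express the exponent in terms of the gap between the frequencies, and we show that the singular behaviour occurs for the circular membrane.

The closest earlier result that we know is due to Ivanov and Kalton (2001). For exponentials that form a Riesz basis of the whole space $L^2(-\pi,\pi)$, they determine the Sobolev index at which the basis property is lost. This index is expressed through the frequencies and can be arbitrarily small, so a loss of regularity as such is known for complete systems. Our systems are incomplete at every time beyond the left end of the time interval, and our exponent depends only on the Riesz constants.

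Dehman and Lebeau (2009) and Ervedoza and Zuazua (2010) obtain smooth controls for smooth data by means of a cut-off in time, which changes the optimal value. Gugat (2000) applies Newton's method to the discretized value functions. Our examples show that these functions need not have a common Lipschitz constant.

The main step is a decay estimate for the inverse Gram matrix in terms of its condition number, in the spirit of the theorem of Demko, Moss and Smith (1984) on band matrices. We reduce it to a bound for a quotient of determinants, which we prove by the argument of the Schwarz lemma for harmonic functions. The idea of obtaining a sharp exponent from an auxiliary complex parameter is familiar from Astala (1994). The same arctangent expression is the sharp Hölder exponent for isotropic elliptic equations in the plane (Piccinini and Spagnolo, 1972). Our examples are thinned versions of the sequences $\pm(j\pm1/4)$ associated with the theorem of Kadec (1964).

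## 2. Notation and assumptions

Let $0<\underline T<\overline T$ and $1\le\mu_1<\mu_2<\dots$ be given. Define

$$z_{2j-1}(t)=\sin\mu_jt,\qquad z_{2j}(t)=\cos\mu_jt,\qquad \nu_{2j-1}=\nu_{2j}=\mu_j .$$

For a real sequence $a$, put $f_a=\sum_ia_iz_i$ and $\|a\|_r^2=\sum_i\nu_i^{2r}a_i^2$. Let $l^2_r$ be the space of sequences with $\|a\|_r<\infty$, and write $\|a\|=\|a\|_0$. The $L^2$ scalar product and norm on the interval between $T$ and $T'$ are denoted by $\langle\cdot,\cdot\rangle_{(T,T')}$ and $\|\cdot\|_{(T,T')}$.

Our standing assumption is the following.

**(A1)** There are $M,P>0$ such that every finitely supported sequence $a$ satisfies

$$M^{-1}\|a\|\le\|f_a\|_{(0,\underline T)}\le\|f_a\|_{(0,\overline T)}\le P\|a\| .$$

These inequalities extend to $a\in l^2$. A translation of $f_a$ rotates each pair $(a_{2j-1},a_{2j})$, so they also hold on translated intervals.

For $T\in[\underline T,\overline T]$, let $A(T)=(\langle z_i,z_j\rangle_{(0,T)})_{i,j}$ be the Gram operator on $l^2$. For $q>1$, define

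$$\mathcal T_q=\{T\in[\underline T,\overline T]:\ \|A(T)\|\,\|A(T)^{-1}\|\le q^2\},\qquad s=s(q)=\frac2\pi\arctan\frac1q .$$

Thus $0<s<1/2$ and

$$\cos\pi s=\frac{q^2-1}{q^2+1}. \tag{1}$$

By (A1) we have $MP>1$, and for $q=MP$ the set $\mathcal T_q$ is the whole interval $[\underline T,\overline T]$.

The letter $C$ denotes positive constants that may depend on $q$, on the constants in (A1) and on the data of the problem. They do not depend on the time parameters, the discretization level or the frequency cut-offs. We write $X\asymp Y$ if $Y/C\le X\le CY$.

Assumption (A1) gives $\sqrt2/M\le\|z_{2j+2}-z_{2j}\|_{(0,\underline T)}\le\underline T^{3/2}(\mu_{j+1}-\mu_j)$. Hence the frequencies are separated, and for $x\ge1$ we have

$$\nu_i\ge i/C,\qquad \#\{j:\mu_j\le x\}\le Cx,\qquad\sum_{\mu_j\ge x}\mu_j^{-2}\le C/x. \tag{2}$$

## 3. The problem and its discretization

Let $c\in l^2$, $T\in[\underline T,\overline T]$ and $N\in\mathbb N\cup\{\infty\}$. Problem $Q_N(T)$ is

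$$\min\|u\|^2_{(0,T)}\quad\text{s.t.}\quad\langle u,z_i\rangle_{(0,T)}=c_i\ \text{ for all } i\le N .$$

Let $\varphi_N(T)$ be its value, and put $\varphi=\varphi_\infty$. By the projection theorem, $Q_\infty(T)$ has the solution $u_T=f_{\eta(T)}$ with $\eta(T)=A(T)^{-1}c$, and $\varphi(T)=c^\top A(T)^{-1}c$.

**LEMMA 3.1** *For all $T,T'\in[\underline T,\overline T]$ and $N\in\mathbb N$,*

$$\varphi(T)-\varphi_N(T)\asymp\sum_{i>N}\eta_i(T)^2,\qquad|\varphi(T)-\varphi(T')|\asymp\|u_T\|^2_{(T,T')} .$$

**Proof.** The solution of $Q_N(T)$ is the orthogonal projection of $u_T$ onto the span of $z_1,\dots,z_N$. Hence $\varphi(T)-\varphi_N(T)$ is the squared distance of $u_T$ from this span, and (A1) gives the first relation.

Let $X=A(T)^{-1/2}(A(T')-A(T))A(T)^{-1/2}$ and $v=A(T)^{-1/2}c$. The operator $X$ is semidefinite, and the spectrum of $I+X$ lies in $[(MP)^{-2},(MP)^2]$. Moreover,

$$\varphi(T)-\varphi(T')=v^\top X(I+X)^{-1}v,\qquad|v^\top Xv|=\|u_T\|^2_{(T,T')}.$$

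The spectral theorem gives the second relation. □

**LEMMA 3.2** *For $l=0,1,\dots$, let $E_l$ be the coordinate projection in $l^2$ onto the indices with $2^l\le\nu_i<2^{l+1}$. Let $0<\sigma<1/2$, and assume that $\|E_la\|\le2^{-\sigma l}$ for all $l$. Then*

$$\sum_{i>N}a_i^2\le CN^{-2\sigma},\qquad\|f_a\|_{(T,T')}\le C|T-T'|^\sigma\quad(T,T'\in[0,\overline T]).$$

**Proof.** The first inequality follows from $\nu_i\ge i/C$. Let $h=|T-T'|$. By (2), $\sup|f_{E_la}|\le C2^{l/2}\|E_la\|$. Together with (A1) this yields

$$\|f_{E_la}\|_{(T,T')}\le C\min\{1,(2^lh)^{1/2}\}\,2^{-\sigma l}.$$

Summation over $l$ gives the second inequality. □

## 4. Decay of the inverse Gram matrix

The exponent $s$ originates in the following lemma on matrices.

**LEMMA 4.1 (A QUOTIENT OF DETERMINANTS)** *Let $G,\tilde G$ be real symmetric $n\times n$ matrices with spectra in $[1,q^2]$. Assume that*

$$\Lambda G-\tilde G\Lambda=\xi\zeta^\top, \tag{3}$$

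*where $\Lambda$ is an invertible real diagonal matrix and $\xi,\zeta\in\mathbb R^n$. Let*

$$R\ge\max\{1,\ \|\Lambda^{-1}\xi\|\,\|\zeta\|,\ \|\xi\|\,\|\Lambda^{-1}\zeta\|\}.$$

*Then $\det\tilde G/\det G\le CR^{1-2s}$, where $C$ depends only on $q$.*

**Proof.** Put $F(\lambda)=\det(\tilde G-\lambda I)/\det(G-\lambda I)$ and $U=\log|F|$. By (3),

$$\Lambda^{-1}\tilde G\Lambda=G-\Lambda^{-1}\xi\zeta^\top,\qquad\Lambda G\Lambda^{-1}=\tilde G+\xi\zeta^\top\Lambda^{-1}.$$

The determinant formula for perturbations of rank one gives

$$F(\lambda)=1-\zeta^\top(G-\lambda I)^{-1}\Lambda^{-1}\xi,\qquad\frac1{F(\lambda)}=1+\zeta^\top\Lambda^{-1}(\tilde G-\lambda I)^{-1}\xi. \tag{4}$$

Hence both $F-1$ and $1/F-1$ have the form $\sum_j\rho_j/(\lambda-\lambda_j)$ with real $\rho_j,\lambda_j$ and $\sum|\rho_j|\le R$.

Boole's identity (Boole, 1857) states that, if all $\rho_j$ are positive, the set of real $\lambda$ where such a sum exceeds $t>0$ in modulus has measure $2\sum\rho_j/t$. For arbitrary signs, we split the sum into two parts and obtain the bound $4R/t$. Since $R\ge1$, it follows that

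$$\operatorname{meas}\{\lambda\in\mathbb R:|U(\lambda)|>\log(2R)+t\}\le8e^{-t}\qquad(t\ge0).$$

We parametrize $[1,q^2]$ by

$$\lambda(\theta)=\tfrac12(q^2+1)-\tfrac12(q^2-1)\cos\theta,\qquad0\le\theta\le\pi .$$

The derivative of the inverse map belongs to $L^{3/2}$. By Hölder's inequality, the preimage of a set of measure $\ell$ has measure at most $C\ell^{1/3}$. Therefore

$$|U(\lambda(\theta))|\le\log(2R)+\psi(\theta),\qquad\psi\ge0,\qquad\int_0^\pi\psi\,d\theta\le C. \tag{5}$$

Let $w=(q-1)/(q+1)$. The Poisson kernel of the unit disc at the point $w$ is

$$p(\theta)=\frac{1-w^2}{1-2w\cos\theta+w^2}=\frac q{\lambda(\theta)}.$$

For $\phi\in[0,\pi]$, the polynomial $g(z)=1-2z\cos\phi+z^2$ has its zeros on the unit circle, so $\log|g|$ is the Poisson integral of its boundary values. We have

$$g(0)=1,\qquad g(w)=\frac{4\lambda(\phi)}{(q+1)^2},\qquad|g(e^{\mathrm i\theta})|=\frac{4|\lambda(\phi)-\lambda(\theta)|}{q^2-1}.$$

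Consequently,

$$\frac1\pi\int_0^\pi\big(p(\theta)-p(\pi/2)\big)\log|\lambda(\phi)-\lambda(\theta)|\,d\theta=\log\lambda(\phi)+\text{const},$$

where the constant does not depend on $\phi$. We sum this equation over the eigenvalues of $\tilde G$ and subtract the sum over those of $G$. The constants cancel, and we obtain

$$U(0)=\frac1\pi\int_0^\pi\big(p(\theta)-p(\pi/2)\big)\,U(\lambda(\theta))\,d\theta .$$

The function $p$ is decreasing and has the primitive $2\arctan(q\tan(\theta/2))$. Hence

$$\frac1\pi\int_0^\pi|p-p(\pi/2)|\,d\theta=\frac1\pi\Big(\int_0^{\pi/2}p\,d\theta-\int_{\pi/2}^\pi p\,d\theta\Big)=\frac4\pi\arctan q-1=1-2s .$$

Since $0<p\le q$, (5) yields $U(0)\le(1-2s)\log(2R)+C$. □

For $1\le x\le y\le\infty$, let $V_{x,y}$ be the closed span in $L^2(0,T)$ of the functions $z_i$ with $x\le\nu_i<y$. Let $\Pi_{x,y}$ be the orthogonal projection onto $V_{x,y}$.

**LEMMA 4.2** *Let $T\in\mathcal T_q$, $v\in H^1(0,T)$ and $1\le x\le y<y'\le\infty$. Then*

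$$\|\Pi_{x,y'}v-\Pi_{x,y}v\|_{(0,T)}\le C(x/y)^s\,W,\qquad\text{where } W=\|v\|_{(0,T)}+x^{-1}\|v'\|_{(0,T)}.$$

**Proof.** It suffices to treat $y'=2y$. Indeed, summation over $y,2y,4y,\dots$ then gives the case $y'=\infty$, and the left-hand side is increasing in $y'$.

We translate the interval to $(-\tau,\tau)$, where $\tau=T/2$, and omit it from the notation. The projections preserve parity, so we may treat the even and the odd part of $v$ separately.

Consider the frequencies with $x\le\mu_j<2y$; if there are none, there is nothing to prove. Let $G$ and $\tilde G$ be the Gram matrices on $(-\tau,\tau)$ of the corresponding cosines and sines, respectively. Put

$$\Lambda=\operatorname{diag}(\mu_j),\qquad\xi_j=\sqrt2\sin\mu_j\tau,\qquad\zeta_j=\sqrt2\cos\mu_j\tau .$$

For every even $g\in H^1$, integration by parts gives

$$\mu_i\langle g,\cos\mu_it\rangle=\sqrt2\,g(\tau)\,\xi_i-\langle g',\sin\mu_it\rangle. \tag{6}$$

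The choice $g=\cos\mu_jt$ yields (3). By (2),

$$\|\xi\|+\|\zeta\|\le Cy^{1/2},\qquad\|\Lambda^{-1}\xi\|+\|\Lambda^{-1}\zeta\|\le Cx^{-1/2}.$$

The spectra of $G$ and $\tilde G$ lie in $[\lambda_0,q^2\lambda_0]$, where $\lambda_0=\|A(T)^{-1}\|^{-1}\ge M^{-2}$. We divide (3) by $\lambda_0$ and apply Lemma 4.1. This gives

$$\det\tilde G/\det G\le C(y/x)^{1/2-s}. \tag{7}$$

Let $v$ be even, and write $\Pi_{x,2y}v=\sum a_j\cos\mu_jt$. For $g=v-\Pi_{x,2y}v$, the left-hand side of (6) vanishes. Thus

$$\tilde G\Lambda a=e+\rho\,\xi,\qquad\text{where } e_i=-\langle v',\sin\mu_it\rangle,\quad\rho=\sqrt2\,v(\tau)-\zeta^\top a. \tag{8}$$

We insert $a=\Lambda^{-1}\tilde G^{-1}(e+\rho\xi)$ into the definition of $\rho$. The second formula in (4), with $\lambda=0$, then shows that

$$\rho=\frac{\det\tilde G}{\det G}\Big(\sqrt2\,v(\tau)-\zeta^\top\Lambda^{-1}\tilde G^{-1}e\Big).$$

We have $\|e\|\le P\|v'\|\le PxW$ and $v(\tau)^2\le\|v\|^2/T+2\|v\|\,\|v'\|\le CxW^2$. So the modulus of the bracket is at most $Cx^{1/2}W$, and (7) gives $|\rho|\le Cy^{1/2}(x/y)^sW$. By (8),

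$$\|\Lambda a\|\le C\big(x+y(x/y)^s\big)W\le Cy(x/y)^sW .$$

The norm that we have to estimate is the distance of $\Pi_{x,2y}v$ from $V_{x,y}$. It is at most

$$P\Big(\sum_{\mu_j\ge y}a_j^2\Big)^{1/2}\le P\|\Lambda a\|/y\le C(x/y)^sW .$$

For odd $g$, we have $\mu_i\langle g,\sin\mu_it\rangle=-\sqrt2\,g(\tau)\zeta_i+\langle g',\cos\mu_it\rangle$ in place of (6). Hence for odd $v$ the same argument applies, with $(G,\tilde G,\xi,\zeta)$ replaced by $(\tilde G,G,-\zeta,\xi)$ and with $e_i=\langle v',\cos\mu_it\rangle$. □

Let $A_N(T)$ be the leading $N\times N$ section of $A(T)$, and put $A_\infty(T)=A(T)$. We extend $A_N(T)^{-1}$ by zero to an operator on $l^2$.

**THEOREM 4.1 (DECAY)** *Let $T\in\mathcal T_q$, and let $N$ be even or infinite. Then for all $l,m\ge0$,*

$$\|E_lA_N(T)^{-1}E_m\|\le C\,2^{-s|l-m|}. \tag{9}$$

*In particular, for $0\le r<s$ the operators $A_N(T)^{-1}$ are uniformly bounded on $l^2_r$.*

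**Proof.** The case $l=m$ follows from (A1), so by symmetry we may assume $l>m$. Let $d=E_md$ and $a=A_N(T)^{-1}d$. Put $x=2^{m+1}$, $y=2^l$ and $y'=\nu_{N+1}$, with $y'=\infty$ if $N=\infty$. Then $i\le N$ is equivalent to $\nu_i<y'$. If $y'\le y$, then $E_la=0$.

Otherwise let $v=\sum_{\nu_i<x}a_iz_i$. For this function, $W\le2P\|a\|\le2PM^2\|d\|$. The function $f_a$ is orthogonal to $V_{x,y'}$, and $f_a-v\in V_{x,y'}$. Hence $f_a-v=-\Pi_{x,y'}v$. So for $\nu_i\ge y$, the coefficient of $z_i$ in $\Pi_{x,y}v-\Pi_{x,y'}v$ is $a_i$. By (A1) and Lemma 4.2, we get $\|E_la\|\le C(x/y)^s\|d\|$, which proves (9).

The last assertion follows from $\|a\|_r^2\asymp\sum_l4^{rl}\|E_la\|^2$ and Young's inequality for convolutions of sequences. □

## 5. Hölder condition and rate of uniform convergence

We can now prove the estimates for the minimum norm problem. Since $s<1/2$, the assumption on the data holds in particular for every $c\in l^2_{1/2}$.

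**THEOREM 5.1 (UPPER BOUNDS)** *Assume (A1). Let $q>1$, and let $c\in l^2_r$ for some $r>s=s(q)$. Then for all $T\in\mathcal T_q$, $T'\in[\underline T,\overline T]$ and $N\in\mathbb N$,*

$$0\le\varphi(T)-\varphi_N(T)\le CN^{-2s},\qquad|\varphi(T)-\varphi(T')|\le C|T-T'|^{2s}. \tag{10}$$

*In particular, (10) holds on the whole interval $[\underline T,\overline T]$ with $2s=\frac4\pi\arctan\frac1{MP}$.*

**Proof.** By (9),

$$\|E_l\eta(T)\|\le C\sum_{m\ge0}2^{-s(l-m)}2^{-rm}\|c\|_r\le C2^{-sl}.$$

Now apply Lemmas 3.2 and 3.1. □

Under the gap condition of Ingham (1936), the exponent can be read off from the frequencies.

**COROLLARY 5.1** *Assume that $2\mu_1\ge\gamma>0$, that $\mu_{j+1}-\mu_j\ge\gamma$ for all $j$, and that $\underline T>2\pi/\gamma$. Then (A1) holds, and for $c\in l^2_{1/2}$ the estimates (10) hold on $[\underline T,\overline T]$ with*

$$2s=\frac2\pi\arccos\frac{2\pi}{\gamma\underline T}.$$

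**Proof.** Montgomery and Vaughan (1974) proved that, for real numbers $\lambda_j$ with mutual distances at least $\gamma$,

$$\Big|\int_0^T\Big|\sum_j\alpha_je^{\mathrm i\lambda_jt}\Big|^2dt-T\sum_j|\alpha_j|^2\Big|\le\frac{2\pi}\gamma\sum_j|\alpha_j|^2 .$$

Applied to the numbers $\pm\mu_j$, this places the spectrum of $2A(T)$ in $[T-2\pi/\gamma,\,T+2\pi/\gamma]$. Hence $\mathcal T_q=[\underline T,\overline T]$ for $q^2=(\gamma\underline T+2\pi)/(\gamma\underline T-2\pi)$. The formula for $s$ follows from (1). □

## 6. The problem with a Volterra operator

Let $\kappa>0$, $K\in L^1(0,\overline T)$, $b\in L^2(0,\overline T)$ and $\beta\in\mathbb R$. On $L^2(0,T)$ define

$$(S_Tu)(t)=\kappa u(t)-\int_0^tK(t-t')u(t')\,dt' .$$

Following Gugat (1999), let $\omega_N(T)$ be the minimum of $\|S_Tu-b\|^2_{(0,T)}-\beta^2$ under the constraints of $Q_N(T)$, and put $\omega=\omega_\infty$.

We have $S_T^{-1}=\kappa^{-1}(I+R_T)$, where $R_T$ is the Volterra convolution with a resolvent kernel $\varrho\in L^1(0,\overline T)$ that does not depend on $T$. Put

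$$D_T=\kappa^2S_T^{-1}(S_T^*)^{-1}-I=R_T+R_T^*+R_TR_T^* .$$

In this section, elements of $L^2(0,T)$ are extended by zero, $\chi_T$ is the indicator function of $(0,T)$, and $|\cdot|_r$ is the norm of $H^r(\mathbb R)$.

We use two standard facts for $0<r<1/2$. First, multiplication by the indicator function of an interval is bounded on $H^r(\mathbb R)$, uniformly in the interval (see Lions and Magenes, 1972, Chapter 1, Section 11, for half-lines). Second, the embedding $H^r(\mathbb R)\subset L^{2/(1-2r)}(\mathbb R)$ and Hölder's inequality give

$$\|v\|_{(T,T')}\le C|T-T'|^r\,|v|_r. \tag{11}$$

**LEMMA 6.1** *Let $0<r<1/2$ and $\varepsilon>0$. For $T\in[\underline T,\overline T]$, $a\in l^2_r$ and $v\in H^r(\mathbb R)$ with support in $[0,T]$,*

$$|\chi_Tf_a|_r\le C\|a\|_r,\qquad\big\|(\langle v,z_i\rangle_{(0,T)})_i\big\|_r\le C|v|_r,$$

$$|R_Tv|_r+|R_T^*v|_r+|D_Tv|_r\le\varepsilon|v|_r+C_\varepsilon|v|_0 .$$

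**Proof.** Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi=1$ on $[0,\overline T]$. Consider the maps $a\mapsto\chi f_a$ and $v\mapsto(\int\chi vz_i)_i$ between $l^2_r$ and $H^r(\mathbb R)$. For $r=0$ they are bounded by (A1) and translation. For $r=1$ they are bounded by differentiation and integration by parts, respectively. Interpolation and multiplication by $\chi_T$ give the first two inequalities.

The operators $R_T$ and $R_T^*$ are convolutions with $\varrho$ and $\varrho(-\,\cdot)$, followed by multiplication by $\chi_T$. The Fourier transform of $\varrho$ is bounded and tends to zero at infinity. This gives the last inequality for $R_T$ and $R_T^*$, and hence for $D_T$. □

**THEOREM 6.1** *Assume (A1), and let $q>1$ be such that $\mathcal T_q=[\underline T,\overline T]$, for example $q=MP$. Let $0<r<s(q)$, $c\in l^2_r$ and $b\in H^r(0,\overline T)$. Then for all $T,T'\in[\underline T,\overline T]$ and $N\in\mathbb N$,*

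$$0\le\omega(T)-\omega_N(T)\le CN^{-2r},\qquad|\omega(T)-\omega(T')|\le C|T-T'|^{2r}.$$

**Proof.** The substitution $v=S_Tu-b$ gives a minimum norm problem for the functions $(S_T^*)^{-1}z_i$, which satisfy a Riesz inequality uniformly in $T$. Its solution is $v_N=(S_T^*)^{-1}f_{\eta^N}$, where for finite $N$ the vector $\eta^N=\eta^N(T)\in\mathbb R^N$ is determined by

$$A_N(T)\eta^N=\Big(\kappa^2c_i-\big\langle\kappa^2S_T^{-1}b+D_T\chi_Tf_{\eta^N},\,z_i\big\rangle_{(0,T)}\Big)_{i\le N}$$

(compare Gugat, 1999, Lemma 4.1). The uniform Riesz inequality gives $\|\eta^N\|\le C$.

For even $N$, Theorem 4.1 and Lemma 6.1 yield

$$\|\eta^N\|_r\le C+C\varepsilon\|\eta^N\|_r+CC_\varepsilon\|\eta^N\| .$$

The left-hand side is finite. Choosing $\varepsilon$ small, we obtain a constant $C_0$ with

$$\|\eta^N(T)\|_r\le C_0\qquad\text{for all even } N \text{ and all } T\in[\underline T,\overline T]. \tag{12}$$

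For $N<N'\le\infty$, the function $v_N$ is the orthogonal projection of $v_{N'}$ onto the span of the first $N$ functions $(S_T^*)^{-1}z_i$. Since $v_\infty$ lies in the closed span of all these functions, $\omega_N(T)\to\omega(T)$. For even $N'>N$, (12) and (2) give

$$\omega_{N'}(T)-\omega_N(T)=\|v_{N'}-v_N\|^2_{(0,T)}\le C\sum_{i>N}(\eta^{N'}_i)^2\le CN^{-2r}.$$

Letting $N'\to\infty$ proves the first assertion.

For the second, note that $\omega_N(T)+\beta^2$ is the maximum over $a\in\mathbb R^N$ of

$$\Phi(T,a)=2c^\top a-2\langle S_T^{-1}b,f_a\rangle_{(0,T)}-\|(S_T^*)^{-1}f_a\|^2_{(0,T)},$$

and that this maximum is attained at $\eta^N(T)$. Write $S=S_{\overline T}$. Then $S_T^{-1}b=\chi_TS^{-1}b$ and $(S_T^*)^{-1}f_a=(S^*)^{-1}\chi_Tf_a$. Hence for $T<T'$,

$$\Phi(T,a)-\Phi(T',a)=\big\langle\chi_{\overline T}f_a,\ 2S^{-1}b+S^{-1}(S^*)^{-1}(\chi_T+\chi_{T'})f_a\big\rangle_{(T,T')}.$$

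If $\|a\|_r\le C_0$, both factors are bounded in $H^r(\mathbb R)$ by Lemma 6.1. By (11), the modulus of the difference is then at most $C|T-T'|^{2r}$. We apply this to the two maximizers $\eta^N(T)$ and $\eta^N(T')$ and get $|\omega_N(T)-\omega_N(T')|\le C|T-T'|^{2r}$ for even $N$. Now let $N\to\infty$. □

## 7. Lower bounds

In this section we determine the exact behaviour at $T=2\pi$ for a class of frequencies. Let $0<k<1$, and assume that

$$\mu_j=n_j\pm\tfrac14+\epsilon_j,\qquad n_j\in\mathbb Z,\quad n_j=j/k+O(1),\quad\epsilon_j=\epsilon/j+O(j^{-2}), \tag{13}$$

where the sign and the real number $\epsilon$ do not depend on $j$. Assume also that (A1) holds with $\underline T\le2\pi<\overline T$. Define

$$\sigma=\frac1\pi\arccos k\in(0,\tfrac12),$$

$$w_j(t)=\cos(\mu_jt+\tfrac\pi4-\pi\epsilon_j),\qquad\tilde w_j(t)=\sin(\mu_jt+\tfrac\pi4-\pi\epsilon_j).$$

The pair $(w_j,\tilde w_j)$ is a rotation of $(z_{2j},z_{2j-1})$. At $t=\pi$, the phases either all lie in $\pi\mathbb Z$ or all lie in $\pi/2+\pi\mathbb Z$. So all $w_j$ have one parity about $t=\pi$, and all $\tilde w_j$ have the other. Hence $\langle w_i,\tilde w_j\rangle_{(0,2\pi)}=0$ for all $i,j$.

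Direct integration gives $\langle w_i,w_j\rangle_{(0,2\pi)}=\pi\delta_{ij}-B_{ij}$, with

$$B_{ij}=\frac{\cos\pi(\epsilon_i+\epsilon_j)}{\mu_i+\mu_j}-\frac{\sin\pi(\epsilon_i-\epsilon_j)}{\mu_i-\mu_j},$$

where the last term is omitted for $i=j$. For $i<j$ we have $1/i-1/j\ge1/(2i^2)$, so (13) implies $|\epsilon_i-\epsilon_j|\le C|1/i-1/j|$. By separation, $|\mu_i-\mu_j|\ge|i-j|/C$. Therefore

$$B_{ij}=\frac k{i+j}+O\Big(\frac1{ij}\Big). \tag{14}$$

Fix $J$ such that $B_{ij}>0$ for all $i,j\ge J$. If all $\epsilon_j$ vanish, we take $J=1$. By (A1), the matrix $\Gamma=(\pi\delta_{ij}-B_{ij})_{i,j\ge J}$ defines a bounded, positive definite and boundedly invertible operator on $l^2$.

**LEMMA 7.1** *The solution $y\in l^2$ of $\Gamma y=(\delta_{jJ})_{j\ge J}$ satisfies $y_j\asymp j^{-1/2-\sigma}$.*

**Proof.** We first prove a comparison principle. Let $x\in l^2$, and suppose that for each $j\ge J$ we have $x_j\ge0$ or $(\Gamma x)_j\ge0$. Split $x=x^+-x^-$ into its positive and negative parts. The off-diagonal entries of $\Gamma$ are negative, so

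$$0\le(x^-)^\top\Gamma x\le-(x^-)^\top\Gamma x^- .$$

Hence $x^-=0$, that is, $x\ge0$.

In particular $y\ge0$. The equation $\pi y_i=\delta_{iJ}+\sum_jB_{ij}y_j$ then shows that $y_i>0$ for all $i\ge J$.

For $1/2<p<1$, let $g^p=(j^{-p})_{j\ge J}$. Comparing a decreasing function with its integral, we find

$$\sum_{j\ge J}\frac{j^{-p}}{i+j}=\int_0^\infty\frac{t^{-p}}{i+t}\,dt+O(1/i)=\frac\pi{\sin\pi p}\,i^{-p}+O(1/i).$$

By (14), it follows that

$$(\Gamma g^p)_i=\pi\Big(1-\frac k{\sin\pi p}\Big)i^{-p}+O(1/i).$$

Choose $p=1/2+\sigma$ and $p'\in(p,1)$. The bracket vanishes for $p$ and is negative for $p'$. So the positive sequences $\underline g=g^p+g^{p'}$ and $\overline g=2g^p-g^{p'}$ satisfy

$$(\Gamma\underline g)_i\le0\le(\Gamma\overline g)_i\qquad(i\ge J')$$

for some $J'>J$. Choose $\delta>0$ such that $\delta\underline g_j\le y_j\le\overline g_j/\delta$ for $J\le j<J'$. The comparison principle, applied to $y-\delta\underline g$ and to $\overline g/\delta-y$, extends these inequalities to all $j\ge J$. □

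**THEOREM 7.1 (EXACT ORDERS)** *Assume (13), and assume (A1) with $\underline T\le2\pi<\overline T$. Then there is a finitely supported sequence $c$ such that, for $N\in\mathbb N$ and sufficiently small $h>0$,*

$$\varphi(2\pi)-\varphi_N(2\pi)\asymp N^{-2\sigma},\qquad\varphi(2\pi)-\varphi(2\pi+h)\asymp h^{2\sigma}. \tag{15}$$

*If all $\epsilon_j$ vanish, one can take $c=(-1,1,0,0,\dots)$.*

**Proof.** Let $u=\sum_{j\ge J}y_jw_j$ and $c_i=\langle u,z_i\rangle_{(0,2\pi)}$. For $j>J$, the function $u$ is orthogonal to $w_j$ and $\tilde w_j$, so $c_i=0$ for $i>2J$. If all $\epsilon_j$ vanish, then $J=1$, $w_1=(z_2-z_1)/\sqrt2$ and $\tilde w_1=(z_1+z_2)/\sqrt2$. In that case $c=2^{-1/2}(-1,1,0,\dots)$, and the factor $2^{-1/2}$ is irrelevant for (15).

Since $u$ lies in the closed span of the $z_i$, it solves $Q_\infty(2\pi)$. Its coefficients satisfy $\eta_{2j-1}^2+\eta_{2j}^2=y_j^2$ for $j\ge J$. The function $\varphi$ is nonincreasing, because controls can be extended by zero. Lemmas 7.1, 3.1 and 3.2 now give the first relation in (15) and the upper bound in the second.

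It remains to show that $\|u\|_{(2\pi,2\pi+h)}\ge h^\sigma/C$. Uniformly in $t$,

$$w_j(2\pi+t)=\mp\sin(\mu_jt+\pi/4)+O(1/j),$$

with a sign that does not depend on $j$. The function

$$\Psi(x)=\int_0^1(1-t)\sin(xt+\pi/4)\,dt=\frac{(1-\cos x)+(x-\sin x)}{\sqrt2\,x^2}$$

is nonnegative for $x>0$ and at least $2^{-3/2}$ for $0<x\le\pi/2$. Since $\sum y_j/j<\infty$ and $\sigma<1/2$, Lemma 7.1 gives for small $h$

$$\Big|\int_0^h\Big(1-\frac th\Big)u(2\pi+t)\,dt\Big|\ge h\sum_{j\ge J}y_j\Psi(\mu_jh)-Ch\ge h^{1/2+\sigma}/C .$$

By the Cauchy–Schwarz inequality, the left-hand side is at most $h^{1/2}\|u\|_{(2\pi,2\pi+h)}$. □

## 8. Optimality of the exponent

To compare Theorems 5.1 and 7.1, we need the Riesz constants of the examples.

**LEMMA 8.1** *Let $0<k<1$ and $0<\varepsilon<1-k$. There are $d>0$ and $L\in\mathbb N$ such that the frequencies*

$$\mu_j=\lceil(j+L)/k\rceil+\tfrac14$$

*satisfy (A1) with*

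$$\underline T=2\pi-d,\quad\overline T=2\pi+d,\quad M^{-2}=\pi(1-k-\varepsilon),\quad P^2=\pi(1+k+\varepsilon).$$

*Moreover, the spectrum of $A(2\pi)$ lies in $[\pi(1-k),\pi(1+k)]$.*

**Proof.** Let $a$ be finitely supported with $\|a\|=1$. Write $f_a=\operatorname{Re}g$, where $g=\sum\alpha_je^{\mathrm i\mu_jt}$ and $\alpha_j=a_{2j}-\mathrm ia_{2j-1}$. The integers $n_j=\lceil(j+L)/k\rceil$ are distinct. So $|g|$ has period $2\pi$, and $\int_0^{2\pi}|g|^2=2\pi$.

Write $n_j=(j+L)/k+\vartheta_j$ with $0\le\vartheta_j<1$, and let $2d\le\pi k$. The functions $e^{\mathrm ijt/k}$ are orthogonal on $(-\pi k,\pi k)$. Expanding $e^{\mathrm i\vartheta_jt}$ in a power series, we obtain

$$\|g\|_{(-2d,2d)}\le\sum_{n\ge0}\frac{(2d)^n}{n!}\Big\|\sum_j\alpha_j\vartheta_j^ne^{\mathrm ijt/k}\Big\|_{(-\pi k,\pi k)}\le e^{2d}\sqrt{2\pi k}.$$

Fix $d$ so small that $ke^{4d}\le k+\varepsilon/2$. Choose smooth functions $\psi_\pm$ with

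$$\mathbf 1_{(d,2\pi-2d)}\le\psi_-\le\mathbf 1_{(0,2\pi-d)},\qquad\mathbf 1_{(0,2\pi+d)}\le\psi_+\le\mathbf 1_{(-d,2\pi+2d)}.$$

By periodicity,

$$\tfrac12\int\psi_-|g|^2\ge\pi(1-k-\varepsilon/2),\qquad\tfrac12\int\psi_+|g|^2\le\pi(1+k+\varepsilon/2).$$

Two integrations by parts give

$$\Big|\int\psi_\pm g^2\Big|\le C_d\sum_{i,j}\frac{|\alpha_i||\alpha_j|}{(\mu_i+\mu_j)^2}\le C_d\sum_j\mu_j^{-2},$$

where $C_d$ depends only on $\psi_\pm$. For large $L$ the right-hand side is at most $\pi\varepsilon$. Since $f_a^2=\frac12|g|^2+\frac12\operatorname{Re}g^2$, this proves (A1).

On $(0,2\pi)$, the Gram matrices of $(w_j)$ and $(\tilde w_j)$ are $\pi I-B$ and $\pi I+B$, where $B_{ij}=1/(\mu_i+\mu_j)\le k/(i+j)$. By Hilbert's inequality, the matrix $(1/(i+j))$ has norm at most $\pi$. Hence $\|B\|\le\pi k$. □

**THEOREM 8.1 (SHARPNESS)** *Let $1<q<q'$ and $c=(-1,1,0,0,\dots)$. There are frequencies and times $\underline T<2\pi<\overline T$ such that (A1) holds with $MP=q'$, the time $2\pi$ belongs to $\mathcal T_q$, and*

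$$\varphi(2\pi)-\varphi_N(2\pi)\asymp N^{-2s(q)},\qquad\varphi(2\pi)-\varphi(2\pi+h)\asymp h^{2s(q)}$$

*for $N\in\mathbb N$ and small $h>0$.*

*Thus both bounds in (10) are attained for every $q>1$. Moreover, for no value of $MP$ does (A1) imply either bound with an exponent larger than $\frac4\pi\arctan\frac1{MP}$.*

**Proof.** Let $k=(q^2-1)/(q^2+1)$. Then $(1+k)/(1-k)=q^2$, and $\sigma=s(q)$ by (1). For small $\varepsilon$, Lemma 8.1 provides frequencies with $2\pi\in\mathcal T_q$ and $MP\le q'$. We increase $P$ so that $MP=q'$. These frequencies satisfy (13) with $\epsilon_j=0$, so Theorem 7.1 applies. The last assertion follows by fixing $q'$ and choosing $q$ close to it. □

**REMARK 8.1** The minimum norm problem is the case $\kappa=1$, $K=0$, $b=0$ of Section 6. Hence Theorem 6.1 with $q=MP$ cannot be extended to any $r>s(MP)$. We do not claim the limiting exponent $2s(MP)$ for general kernels.

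**REMARK 8.2** The exponent in Corollary 5.1 is attained whenever $m=\gamma\underline T/(2\pi)$ is an integer with $m\ge2$. To see this, take $\mu_j=mj+1/4$, $\gamma=m$ and $\underline T=2\pi$, and apply Theorem 7.1 with $k=1/m$. For instance, at twice the Ingham time $2\pi/\gamma$, the best exponent is $2/3$. We have not determined the best exponent for non-integer $m$.

Finally, we show that the singularity occurs in a classical model. Consider radial solutions of $Y_{tt}=\Delta Y$ in the unit disc, with the control $Y=u(t)$ on the boundary. Let $\mu_j$ be the positive zeros of the Bessel function $J_0$. The coefficient $Y_j$ of the normalized eigenfunction $J_0(\mu_j|x|)/(\sqrt\pi J_1(\mu_j))$ satisfies

$$Y_j''+\mu_j^2Y_j=2\sqrt\pi\,\mu_j\,u .$$

So the membrane is at rest at time $T$ if and only if $u$ is feasible for $Q_\infty(T)$ with

$$c_{2j-1}=\frac{Y_j(0)}{2\sqrt\pi},\qquad c_{2j}=-\frac{Y_j'(0)}{2\sqrt\pi\,\mu_j}.$$

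**THEOREM 8.2 (CIRCULAR MEMBRANE)** *Let $m\ge3$ be odd, and let $\alpha_m=\frac2\pi\arccos\frac1m$. There is an initial state consisting of finitely many radial modes for which the minimal control energy satisfies*

$$\varphi(2m)-\varphi_N(2m)\asymp N^{-\alpha_m},\qquad\varphi(2m)-\varphi(2m+h)\asymp h^{\alpha_m}$$

*for $N\in\mathbb N$ and small $h>0$. In particular, $\varphi$ is not Lipschitz continuous at $T=2m$.*

**Proof.** The zeros of $J_0$ satisfy

$$(j-\tfrac14)\pi<\mu_j<(j-\tfrac18)\pi,\qquad\mu_j=(j-\tfrac14)\pi+\frac1{8\pi j}+O(j^{-2})$$

(see Watson, 1944, Chapter XV). By Corollary 5.1 with $\gamma=7\pi/8$, assumption (A1) holds with $\underline T=3$ and $\overline T=2m+1$. We rescale time so that $2m$ becomes $2\pi$. The frequencies become

$$\frac{m\mu_j}\pi=mj-\frac m4+\frac m{8\pi^2j}+O(j^{-2}).$$

Since $m$ is odd, they satisfy (13) with $k=1/m$, and Theorem 7.1 applies. □

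For $T=6$, the exponent is $\alpha_3=0.783\dots$. Thus, already for the circular membrane, the regularity assumption on the optimal control in Theorem 9.1 of Gugat (1999) cannot be replaced by smoothness of the initial state.
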